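\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Hel}{\mathrm{Hel}}
\allowdisplaybreaks

\title{On the Sharp Bias and Complexity of the\\ Randomized Midpoint Sampling Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized midpoint method of~\cite{SL19} discretizes the underdamped Langevin diffusion with two gradient evaluations per step. We determine how many steps it needs for a strongly convex potential on $\R^d$ with Lipschitz gradient and condition number $\kappa$. Run at low friction and started at the mode, the unmodified method reaches accuracy $\epsilon$ in the rescaled Wasserstein-2 distance after $\tilde{\mathcal O}((\kappa^2d/\epsilon)^{1/3})$ steps. The same bound holds in total variation for $\epsilon\ge\kappa^{-1/2}$, and there we prove a lower bound that matches it in all three parameters. We also show that the stationary bias is of third order in the step-size. The main tool is an inequality that bounds the error of one step, measured between laws, by the entropy that the step dissipates.
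\end{abstract}

\section{Introduction}
We study the task of sampling from, and integrating against, a density
\begin{equation}\label{eq:target}
\pi(x)\propto e^{-f(x)},\qquad mI_d\preceq D^2f\preceq MI_d,\qquad \kappa:=M/m,
\end{equation}
using evaluations of $\nabla f$. A common approach is to discretize the underdamped Langevin diffusion with a friction $\gamma$ and a constant step-size $h$. The resulting Markov chain does not preserve $\pi$. Its cost depends on how large $h$ can be before the chain stops mixing like the diffusion, and on how far its stationary law $\pi_h$ is from $\pi$.

The randomized midpoint method~\cite{SL19} evaluates the force at a uniformly random time within each step. At friction $2\sqrt M$ it achieves $\sqrt m\,W_2\le\epsilon$ in $\tilde{\mathcal O}(\kappa d^{1/3}\epsilon^{-2/3}+\kappa^{7/6}d^{1/6}\epsilon^{-1/3})$ steps~\cite{SL19,YKD24}, and it is optimal for approximating a prescribed path of the diffusion~\cite{CLW21}. He, Balasubramanian and Erdogdu~\cite{HBE20} studied it as a Markov chain. They proved ergodicity for $\gamma>\sqrt{2M-m}$ and sufficiently small $h$, and bounded the bias by $\mathcal O(\sqrt d\,h^{3/2})$.

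Two gaps have remained. The first concerns the condition number. At friction of order $\sqrt m$, the diffusion relaxes in time $m^{-1/2}$~\cite{CLW23,LL26}, which is the sampling counterpart of accelerated gradient descent. Coupled trajectories need not contract at this friction, so the classical error analysis fails. To our knowledge, the best dependence on $\kappa$ for a scheme of this type is $\kappa^{5/6}$, proved in~\cite{ACZ25} for a doubly randomized variant. The second gap concerns the bias. At bounded $\kappa$, the method needs at least $d^{1/3}\epsilon^{-1/3}$ steps~\cite{CCLZ26a}, while the best upper bound is $\tilde{\mathcal O}(d^{1/3}\epsilon^{-2/3})$. Improving the upper bound is left open in that work. The related Poisson midpoint method attains the smaller rate when $\epsilon$ is polynomially small in $d$~\cite{SN25}.

In this paper we close both gaps for the original algorithm, assuming only~\eqref{eq:target}. To explain the idea, let $M=1$. The random evaluation times inject a centered error of variance $dh^3$ per unit time. Hiding this error in the Brownian motion costs relative entropy $dh^3/\gamma$ per unit time. Paying that price over the relaxation time $1/\gamma=\sqrt\kappa$ leads to the exponent $5/6$. However, a centered error moves the \emph{law} of the chain only to the extent that it can be inferred from the new state. We bound this information by the entropy dissipated in the step, and these dissipations telescope. As a result, it suffices that $dh^3/\gamma$ itself be small.

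\vspace{0.1in}
\noindent\textbf{Our Contributions.} With the normalization $M=1$, our results are the following.
\begin{enumerate}[leftmargin=18pt,itemsep=3pt]
\item At low friction, the chain is geometrically ergodic under the dimension-free condition $h^3\lesssim\gamma$ (Theorem~\ref{thm:erg}).
\item At friction of order $\sqrt m$, the bias satisfies $\sqrt m\,W_2(\pi_h,\pi)=\tilde{\mathcal O}(dh^3/\gamma)$, and the chain reaches this accuracy from a cold start in $\tilde{\mathcal O}(1/(\gamma h))$ steps (Theorem~\ref{thm:main}). This gives the complexity $\tilde{\mathcal O}(\kappa^{2/3}d^{1/3}\epsilon^{-1/3})$ (Corollary~\ref{cor:rate}).
\item For every friction $\gamma\le2$ and every step-size below a universal constant, accuracy $\epsilon$ in total variation requires $\Omega(\kappa^{2/3}d^{1/3}\epsilon^{-1/3})$ steps (Theorem~\ref{thm:lower}). Hence the condition number exponent of the method is exactly $2/3$.
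\end{enumerate}

\subsection{Notations and Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We use the total variation distance $\TV$, the Wasserstein-2 distance $W_2$, the relative entropy $\KL$, and $\Hel^2(p,q)=\int(\sqrt p-\sqrt q)^2\le\KL(p|q)$. The image of a measure $\mu$ under a map $T$ is $T_\#\mu$. The letters $c,C$ denote positive constants that may change from line to line. They are universal, except that they may depend on the number $\Gamma$ in Theorems~\ref{thm:erg} and~\ref{thm:main}. We write $a\lesssim b$ for $a\le Cb$, and a tilde on $\mathcal O$ or $\Theta$ suppresses logarithms.

\begin{assumption}\label{ass}
The potential $f\in\mathcal C^2(\R^d)$ satisfies $mI_d\preceq D^2f\preceq I_d$ with $m=1/\kappa$, and $\min f=f(0)=0$.
\end{assumption}
Every potential in~\eqref{eq:target} takes this form after a translation, a rescaling and the addition of a constant.

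\section{Results for the Underdamped Langevin Diffusion}\label{sec:results}
Let $(P_t)$ be the semigroup of the diffusion
\begin{equation}\label{eq:uld}
dx(t)=v(t)\,dt,\qquad dv(t)=-\big(\gamma v(t)+\nabla f(x(t))\big)\,dt+\sqrt{2\gamma}\,dB_t .
\end{equation}
Its invariant law is $\nu\propto e^{-H}$, where $H(z)=f(x)+\|v\|^2/2$ for $z=(x,v)$. Put
\[
a_t=\frac{1-e^{-\gamma t}}\gamma,\qquad c_t=\int_0^ta_s\,ds,\qquad Lz=(x+a_hv,\,e^{-\gamma h}v),\qquad k_s=(a_{h-s},\,e^{-\gamma(h-s)}).
\]
For $u\in\R^d$, we read $k_su$ as a vector of $\R^{2d}$. One step of the randomized midpoint method from $z_n=(x_n,v_n)$ draws a Brownian path $B$ on $[0,h]$ and an independent time $\tau\sim U[0,h]$, and sets
\begin{equation}\tag{\textsc{RULMC}}\label{rulmc}
\begin{aligned}
\bar x(t)&=x_n+a_tv_n-c_t\nabla f(x_n)+\sqrt{2\gamma}\int_0^ta_{t-s}\,dB_s,\\
z_{n+1}&=Lz_n-hk_\tau\nabla f(\bar x(\tau))+\sqrt{2\gamma}\int_0^hk_s\,dB_s .
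\end{aligned}
\end{equation}
This is the algorithm of~\cite{SL19,HBE20}, written with unit mass. Their inverse mass $u$ corresponds to $\gamma=2/\sqrt u$. We denote the transition kernel by $K$, the law of $z_n$ by $\mu_n$, and the law of $x_n$ by $\mu_n^x$.

\subsection{Analysis of the Markov Chain Generated by RULMC at Low Friction}\label{sec:erg}
\begin{theorem}\label{thm:erg}
Let $f$ satisfy Assumption~\ref{ass}, fix $\Gamma>0$, and let $0<\gamma\le\min(2,\Gamma\sqrt m)$. If $h^3\le c\gamma$, then the~\eqref{rulmc} chain has a unique stationary law $\nu_h$ and is geometrically ergodic. If $\pi_h$ is the $x$-marginal of $\nu_h$ and $\varphi$ is Lipschitz, then $n^{-1/2}\sum_{j<n}(\varphi(x_j)-\pi_h(\varphi))$ converges in law to a centered, possibly degenerate, Gaussian.
\end{theorem}

\subsection{Bias and Convergence Rates with Constant Step-size}\label{sec:rates}
Our main result bounds the distance from $\pi_h$ to $\pi$, and the time that the chain needs to come this close.

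\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption~\ref{ass}, fix $\Gamma>0$, and let $\gamma=\Gamma\sqrt m\le2$. Suppose that
\[
\rho:=\frac{h^3\,(d+\log^2(1/h))}{\gamma}\le c .
\]
Start~\eqref{rulmc} at any point with $H(z_0)\le d$. Then, for all $n\ge C(\gamma h)^{-1}\log(1/h)$,
\[
\sqrt m\,W_2(\mu_n^x,\pi)\le C\rho,\qquad \KL(\mu_n|\nu)\le C(\rho^2+\gamma\rho).
\]
The same bounds hold for the stationary laws $\pi_h$ and $\nu_h$.
\end{theorem}

Take $\Gamma=1$, and choose $h$ so that $\rho$ is a small multiple of $\epsilon$, or of $\min(\epsilon,\epsilon^2\sqrt\kappa)$. This gives the following rates.

\begin{corollary}\label{cor:rate}
Let $0<\epsilon<1$, $\gamma=\sqrt m$ and $z_0=0$. For a suitable step-size, \eqref{rulmc} achieves
\begin{align*}
\sqrt m\,W_2(\mu_n^x,\pi)\le\epsilon\quad&\text{after}\quad\tilde{\mathcal O}\big(\kappa^{2/3}d^{1/3}\epsilon^{-1/3}\big)\text{ steps},\\
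\KL(\mu_n^x|\pi)\le\epsilon^2\quad&\text{after}\quad\tilde{\mathcal O}\big(\kappa^{2/3}d^{1/3}\epsilon^{-1/3}+\kappa^{1/2}d^{1/3}\epsilon^{-2/3}\big)\text{ steps},
\end{align*}
and at all later steps. The second guarantee implies $\TV(\mu_n^x,\pi)\le\epsilon$.
\end{corollary}

\begin{remark}
For bounded $\kappa$, the choice $\Gamma=2\sqrt\kappa$ covers the friction used in~\cite{SL19,HBE20}. Theorem~\ref{thm:main} then replaces the bias bound $\sqrt{dh^3}$ of~\cite{HBE20} by its square, up to the logarithm in $\rho$. The resulting complexity matches the Wasserstein lower bound $d^{1/3}\epsilon^{-1/3}$ of~\cite{CCLZ26a}.
\end{remark}

The central step of the proof is the following inequality. Write $\Ent(\mu)=\KL(\mu|\nu)$ and $E_n=\Ent(\m_n)$, where $\m_n=\mu_n$ is the law of the $n$-th iterate.

\begin{proposition}\label{prop:step}
In the setting of Theorem~\ref{thm:main}, if $E_n<\infty$, then $E_{n+1}\le E_n+C\gamma h\rho$ and
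\[
W_2^2(\mu_{n+1},\mu_nP_h)\le C\gamma h\rho\,\big[E_n-E_{n+1}+C\gamma h\rho\,(1+E_n)\big].
\]
\end{proposition}

\begin{remark}
The synchronous coupling gives the same inequality with the bracket replaced by $1$. It is known that a centered error has only a second-order effect after Gaussian smoothing~\cite{SN25,CCLZ26a}. The new feature here is that the gain is measured by the decrease of entropy. Over a whole relaxation time, which takes about $1/(\gamma h)$ steps, the brackets add up to $\mathcal O(E_n+\rho)$.
\end{remark}

\subsection{A Matching Lower Bound}\label{sec:lower}
\begin{theorem}\label{thm:lower}
There are universal constants $c,h_0,\epsilon_0>0$ with the following property. Let $d\ge2$, $0<\gamma\le2$, $0<h\le h_0$ and $0<\epsilon\le\epsilon_0$. Run~\eqref{rulmc} from $z_0=0$ on
\[
f(x)=\tfrac12\big(\kappa^{-1}x_{(1)}^2+x_{(2)}^2+\dots+x_{(d)}^2\big).
\]
If $\TV(\mu_n^x,\pi)\le\epsilon$ for all $n\ge N$, then
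\[
c\,dh^3\le\gamma\epsilon,\qquad Nh\ge c\max(\sqrt\kappa,\gamma\kappa),\qquad N\ge c\,\kappa^{2/3}d^{1/3}\epsilon^{-1/3}.
\]
\end{theorem}

\begin{remark}
For $\epsilon\ge\kappa^{-1/2}$, the first term dominates in the second rate of Corollary~\ref{cor:rate}. So for $\kappa^{-1/2}\le\epsilon\le\epsilon_0$, the worst-case complexity in total variation, optimized over $\gamma\le2$ and $h\le h_0$, is $\tilde\Theta((\kappa^2d/\epsilon)^{1/3})$. At fixed $\epsilon\le\epsilon_0$ it is $\tilde\Theta(\kappa^{2/3}d^{1/3})$ for all $\kappa$. The obstruction in the stiff coordinates is that they share one random variance. This mechanism was found in~\cite{CCLZ26a} at $\gamma=2$. We show that it is amplified by a factor $1/\gamma$.
\end{remark}

\section{Discussion}
At friction of order $\sqrt m$, the number $dh^3/\gamma$ governs the randomized midpoint method. When it is small, the chain relaxes as fast as the diffusion up to a logarithm, and this number bounds the bias. When it is not small, the chain fails on a Gaussian target. Thus the method accelerates from $\kappa$ to $\kappa^{2/3}$, but not to $\sqrt\kappa$.

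Our bounds do not match in total variation for $\epsilon\ll\kappa^{-1/2}$, and the Wasserstein rate is known to be tight only for bounded $\kappa$. The lower bound concerns this algorithm and is not an oracle lower bound. Other samplers have a better dependence on $d$ or $\epsilon$~\cite{CCRZ26,CCLZ26a,CCLZ26b,Ope26}.

\section{Additional Notations}
In the proofs, $\gamma\le2$ and $h$ is below a small constant. Fix the randomness $\omega=(B,\tau)$ of one step. Let $F(z)$ be the output of~\eqref{rulmc} from $z$. Let $\Phi(z)$ be the solution of~\eqref{eq:uld} at time $h$, started at $z$ and driven by $B$. Both maps are defined for every continuous path $B$. We write $\E_\tau$ for the average over $\tau$ alone, and we set
\begin{gather*}
U_t=\nabla f(\bar x(t)),\qquad \xi=(\xi^x,\xi^v)=\int_0^hk_sU_s\,ds-hk_\tau U_\tau,\qquad \beta=c_h-ha_{h-\tau},\\
R^2=R(z,B)^2=d+\|\nabla H(z)\|^2+\gamma\sup_{t\le h}\|B_t\|^2,\qquad \Psi(x,v)=(x+\beta\nabla f(x),\,v).
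\end{gather*}
Then $\E_\tau\xi=0$, $\E_\tau\beta=0$, $|\beta|\le h^2/2$ and $\beta=h(\tau-h/2)+O(h^3)$.

We also use the norm $|z|_h=\|x\|/h+\|v\|$, in which $L$ and $L^{-1}$ are bounded. The symbol $O(a)$ denotes a quantity of Euclidean norm at most $Ca$, and $O_h(a)$ one with $|\cdot|_h\le Ca$. A $\mathcal C^1$ map is \emph{near} a linear map $A$ if its Jacobian is everywhere within $Ch^2$ of $A$ in the operator norm of $|\cdot|_h$. Maps near $L$ or near the identity are diffeomorphisms.

For such a diffeomorphism $T$, let $\ell_T=H\circ T-H-\log\det DT$. A change of variables gives
\begin{equation}\label{eq:cov}
\int G(Tz)\,e^{-\ell_T(z)}\,\nu(dz)=\nu(G)\qquad\text{for all }G\ge0 .
\end{equation}
The \emph{entropy inequality} is $\mu(\phi)\le\KL(\mu|\mu')+\log\mu'(e^\phi)$. Optimizing it over bounded $\phi$ recovers $\KL(\mu|\mu')$.

\section{Proofs for Section~\ref{sec:results}}
We begin with two lemmas on a single step.

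\begin{lemma}\label{lem:local}
\begin{enumerate}[label=(\alph*),leftmargin=22pt,noitemsep]
\item $F=\Phi+\xi+O(h^4R)$ and $\xi=(\beta\nabla f(x),0)+O_h(h^2R)$. In particular, $\xi=O(h^2R)$.
\item $F$ and $\Phi$ are near $L$, $\Psi$ is near the identity, and $\xi$ is near $0$. For every $e\in\R^{2d}$,
\[
\Phi^{-1}(\Phi(z)+e)=z+L^{-1}e+O_h(h^2|e|_h).
\]
\item $\log\det D\Phi=-\gamma hd$ and $\log\det DF=-\gamma hd+O(h^4d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The exact path $x(t)$ and the predictor $\bar x(t)$ are both $x+O(hR)$. Hence $U_t=\nabla f(x)+O(hR)$, which gives the expansion of $\xi$. Moreover,
\[
x(t)-\bar x(t)=-\int_0^ta_{t-s}\big(\nabla f(x(s))-\nabla f(x)\big)\,ds=O(h^3R).
\]
The first claim follows, because $F-\Phi-\xi=\int_0^hk_s(\nabla f(x(s))-U_s)\,ds$.

(b) A change $e$ in $z$ moves $x(t)$ and $\bar x(t)$ by $O(h|e|_h)$. Since $|k_su|_h\lesssim\|u\|$, it moves the force terms by $O_h(h^2|e|_h)$. The claim for $\Psi$ follows from $|\beta|\le h^2/2$. The last formula holds because $\Phi^{-1}$ is near $L^{-1}$.

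(c) The first identity is Liouville's formula, and $\det L=e^{-\gamma hd}$ as well. With $A_0=D^2f(x)$ and $A_1=D^2f(\bar x(\tau))$, we have
\[
DF=L-hk_\tau A_1\,[\,I_d-c_\tau A_0,\ a_\tau I_d\,],\qquad L^{-1}k_\tau=e^{\gamma\tau}(-a_\tau,1).
\]
Sylvester's determinant identity gives $\det DF=\det L\cdot\det(I_d-ha_\tau c_\tau e^{\gamma\tau}A_1A_0)$, and $ha_\tau c_\tau\le h^4/2$.
\end{proof}

\begin{lemma}\label{lem:kick}
The covariance of $\sqrt{2\gamma}\int_0^hk_s\,dB_s$ is at least $c\gamma h\,\mathrm{diag}(h^2I_d,I_d)$. For each $\tau$, there is a function $\psi_\tau:[0,h]\to\R$ with $|\psi_\tau|\lesssim1/h$ and
\[
\int_0^hk_s\psi_\tau(s)\,ds=k_\tau,\qquad \int_0^\tau a_{\tau-s}\psi_\tau(s)\,ds=0 .
\]
If $u:[0,h]\to\R^d$ is deterministic and $Y\in\R^d$ is a function of $\int_0^\tau a_{\tau-s}\,dB_s$, then the law of
\begin{equation}\label{eq:shift}
B'_t=B_t+\frac1{\sqrt{2\gamma}}\int_0^t\big(u(s)+Y\psi_\tau(s)\big)\,ds
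\end{equation}
has relative entropy at most $(4\gamma)^{-1}\E\int_0^h\|u+Y\psi_\tau\|^2ds$ with respect to Wiener measure.
\end{lemma}
\begin{proof}
The functions $a_{h-s}/h$ and $e^{-\gamma(h-s)}$ are within $O(h)$ of $1-s/h$ and $1$. So their Gram matrix on any subinterval of length at least $h/2$ is comparable to $hI_2$. This proves the covariance bound.

These two functions span $\mathcal P=\mathrm{span}\{1,e^{\gamma s}\}$. On the longer of the intervals $[0,\tau]$ and $[\tau,h]$, let $\psi_\tau$ be the element of $\mathcal P$ that represents evaluation at $\tau$ in the $L^2$ inner product. Set $\psi_\tau=0$ elsewhere. The Gram bound gives $|\psi_\tau|\lesssim1/h$. Both identities hold, since $s\mapsto a_{\tau-s}$ lies in $\mathcal P$ and vanishes at $\tau$.

By the second identity, the Gaussian coordinate on which $Y$ depends receives a deterministic shift in~\eqref{eq:shift}. Given that coordinate, the shift of the other coordinates is also deterministic. The chain rule and the Cameron--Martin formula give the last claim.
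\end{proof}

\subsection{Proofs for Section~\ref{sec:erg}}
Let $V(z)=d+f(x)+\frac14\|v\|^2+\frac14\|v+\gamma x\|^2$. We have $\gamma^2\|x\|^2\le2\Gamma^2f(x)$ and $\|\nabla f\|^2\le2f$. Hence $V$ is comparable to $d+H$, the Hessian $D^2V$ is bounded, and $\sqrt V$ is $C$-Lipschitz.

\begin{lemma}\label{lem:mom}
In the setting of Theorem~\ref{thm:erg}, $KV\le(1-c\gamma h)V+C\gamma hd$. If also $p\ge2$ and $ph^3\le c\gamma$, then $\sup_n\|V(z_n)\|_p\lesssim V(z_0)+p^2$.
\end{lemma}
\begin{proof}
The generator of~\eqref{eq:uld} maps $V$ to $\gamma d-\frac\gamma2(\|v\|^2+\langle x,\nabla f(x)\rangle)$, which is at most $C\gamma d-c\gamma V$. So $P_hV\le(1-c\gamma h)V+C\gamma hd$. Lemma~\ref{lem:local}(a) gives
\begin{equation}\label{eq:VF}
V(F)-V(\Phi)=\langle\nabla V(\Phi),\xi\rangle+O\big(h^4(V(z)+R^2)\big).
\end{equation}
The first term has zero mean in $\tau$, and $\E R^2\lesssim V(z)$. Thus $KV\le P_hV+Ch^4V$, which proves the drift condition.

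Given $z$, the variable $\sqrt{V(\Phi)}$ is a $C\sqrt{\gamma h}$-Lipschitz function of $B$ in the Cameron--Martin norm. Gaussian concentration and~\eqref{eq:VF} give, conditionally on $z$,
\[
\|V(F)-KV(z)\|_p\lesssim\sqrt{p\gamma hV(z)}+p\gamma h+h^2(V(z)+p).
\]
We use the inequality $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$, valid when $\E[Y|X]=0$~\cite{Rio09}. For $y_n=\|V(z_n)\|_p$, it yields
\begin{align*}
y_{n+1}^2&\le\big((1-c\gamma h)y_n+C\gamma hd\big)^2+Cp\big(p\gamma hy_n+(p\gamma h)^2+h^4(y_n+p)^2\big)\\
&\le(1-c\gamma h/2)\,y_n^2+C\gamma h(d^2+p^4).
\end{align*}
Since $d\le V(z_0)$, the moment bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erg}]
For $0<\tau<h$, the function $a_{\tau-s}1_{s\le\tau}$ is not in $\mathcal P$. So, given $\tau$ and $\int_0^\tau a_{\tau-s}\,dB_s$, the next state is a nondegenerate Gaussian whose mean is continuous in $z$. By Fatou's lemma, $K$ has a positive, lower semicontinuous density. The chain is therefore irreducible and aperiodic, and compact sets are small. The theorem follows from the drift condition and~\cite[Theorems 15.0.1, 16.0.1 and 17.0.1]{MT09}, because $\varphi^2/V$ is bounded for Lipschitz $\varphi$.
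\end{proof}

\subsection{Proofs for Section~\ref{sec:rates}}
We work in the setting of Theorem~\ref{thm:main}. Apply Lemma~\ref{lem:mom} with $p=4\log(1/h)$. There is a number $R_0$, with $R_0^2=C(d+\log^2(1/h))$, such that $\|R(z_n,B)^2\|_p\le R_0^2/(4e)$ at every step. By Markov's inequality, at every step,
\begin{equation}\label{eq:tail}
\E R^2\le R_0^2,\qquad \mathbb P(R>R_0/2)\le h^4,\qquad \E[R^21_{R>R_0/2}]\le h^4R_0^2 .
\end{equation}
Put $\sigma=h^2R_0$. Then $\sigma^2$ is a constant multiple of $\gamma h\rho$, and we may assume $h^2\le\sigma\le1$.

\subsubsection{Proof of Proposition~\ref{prop:step}}
We first attach to each step a weight that restores the invariance of $\nu$. This is a version of Jarzynski's identity~\cite{Jar97}, which has been applied to Langevin integrators in~\cite{SCC13}. Factor the step as $F=\Psi\circ\Phi\circ S$, where $S=\Phi^{-1}\circ\Psi^{-1}\circ F$, and define
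\[
\ell(z,\omega)=\ell_S(z)+\ell_\Psi(\Phi Sz).
\]

\begin{lemma}\label{lem:work}
The map $S$ is near the identity, and $Sz=z+O(h^2R)$. For every $\tau$ and every $G\ge0$,
\begin{equation}\label{eq:jar}
\int\E_B\big[G(F(z))\,e^{-\ell(z,\omega)}\big]\,\nu(dz)=\nu(G).
\end{equation}
Moreover, $\ell=\ell^0+O(h^4R^2)$, where
\[
\ell^0=\big\langle\nabla H(z),\,L^{-1}\big(\xi-(\beta U_h,0)\big)\big\rangle+\beta\|U_h\|^2\qquad\text{and}\qquad\E_\tau\ell^0=0 .
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:local}(b) shows that $S$ is near the identity. To prove~\eqref{eq:jar}, apply~\eqref{eq:cov} to $S$ for each fixed $B$. Then use $\nu P_h=\nu$, and apply~\eqref{eq:cov} to $\Psi$, which does not depend on $B$.

The position component of $\Phi Sz=\Psi^{-1}Fz$ is $\bar x(h)+O(h^2R)$, so the gradient of $f$ there is $U_h+O(h^2R)$. Hence
\[
\Phi Sz=\Phi z+e+O(h^4R),\qquad e:=\xi-(\beta U_h,0)=O_h(h^2R).
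\]
Lemma~\ref{lem:local}(b) now gives $Sz=z+L^{-1}e+O(h^4R)$. Since $\nabla H$ is $1$-Lipschitz, the two increments of $H$ in $\ell$ add up to $\ell^0+O(h^4R^2)$. The two log-determinants add up to $O(h^4d)$, by Lemma~\ref{lem:local}(c) and the chain rule.
\end{proof}

Pointwise, $\ell$ can be as large as $h^2d$. Under $\nu$, it is only of order $\sigma$.

\begin{lemma}\label{lem:tails}
Let $T=\mathrm{id}+\zeta$ be near the identity. Let $A$ be a set on which $\|\zeta\|\lesssim\sigma$ and $\|\nabla H\|\lesssim R_0$. Then
\[
\nu(A\cap\{|\ell_T|>t\})\le Ce^{-ct^2/\sigma^2}\qquad\text{for all }t>0 .
\]
Furthermore, the function $b(z)=\E_\omega[\min(1,\ell^2)\,1_{R\le2R_0}]$ satisfies $\nu(e^{cb/\sigma^2})\le C$.
\end{lemma}
\begin{proof}
Let $\Theta=\langle\nabla H,\zeta\rangle-\operatorname{div}\zeta$. The eigenvalues of $D\zeta$ are $O(h^2)$. So for $|\lambda|\le c/h^2$, the map $\mathrm{id}+\lambda\zeta$ is a diffeomorphism, and $|\ell_{\mathrm{id}+\lambda\zeta}-\lambda\Theta|\lesssim\lambda^2\sigma^2$ on $A$. By~\eqref{eq:cov},
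\[
\int_Ae^{-\lambda\Theta}\,d\nu\le e^{C\lambda^2\sigma^2}.
\]
On $A$ we have $|\Theta|\lesssim\sigma^2/h^2$. Therefore Chernoff's bound with $\lambda=\pm ct/\sigma^2$ applies over the whole range of $|\Theta|$. Since $\ell_T=\Theta+O(\sigma^2)$ on $A$, the first claim follows.

Apply it to $S$ on $\{R\le2R_0\}$, and to $\Psi$ on $\{\|\nabla H\|\le CR_0\}$. The second set contains $\Phi Sz$ whenever $R\le2R_0$. For $z\sim\nu$ and fixed $\tau$, the law of $\Phi Sz$ restricted to the event $|\ell_S|\le1$ is at most $e\nu$, by~\eqref{eq:cov} and $\nu P_h=\nu$. It follows that $\mathbb P(R\le2R_0,\,|\ell|>t)\le Ce^{-ct^2/\sigma^2}$ for $z\sim\nu$ and $t\le1$. Jensen's inequality gives the bound for $b$.
\end{proof}

The position error $\beta\nabla f(x)$ can be much larger than the Brownian noise of one step. Still, the next lemma shows that a step cannot reliably detect such a displacement, because a change of $\tau$ has the same effect.

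\begin{lemma}\label{lem:overlap}
Let $\|\nabla H(z)\|\le R_0$ and $z'=z+(s\nabla f(x),0)+O_h(h^2R_0)$, with $|s|\le h^2/2$. Then $\TV(K(z,\cdot),K(z',\cdot))\le2/3$.
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:kick} with $u=0$ and $Y=-h(U_\tau-\nabla f(x))$. It replaces $U_\tau$ by $\nabla f(x)$ in~\eqref{rulmc} at an entropy cost $O(h^3R_0^2/\gamma)=O(\rho)$. By the covariance bound in that lemma, a shift of size $O_h(h^2R_0)$ that does not depend on $B$ also costs $O(\rho)$. By Pinsker's inequality, $K(z,\cdot)$ is within $C\sqrt\rho$ in total variation of the law of
\[
Lz-(c_h,a_h)\nabla f(x)+\big(h(\tau-h/2)\nabla f(x),\,0\big)+\sqrt{2\gamma}\int_0^hk_s\,dB_s .
\]
The same holds for $z'$. Up to $O_h(h^2R_0)$, the expression for $z'$ is the expression for $z$ with $\tau$ replaced by $\tau+s/h$. The laws of $\tau$ and $\tau+s/h$ are at total variation distance at most $1/2$. So the distance is at most $1/2+C\sqrt\rho\le2/3$.
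\end{proof}

Now suppose that $E_n<\infty$. By Lemma~\ref{lem:work} and~\eqref{eq:tail}, we have $\E\ell(z_n,\omega)\lesssim\sigma^2$. The entropy inequality and~\eqref{eq:jar} give $E_{n+1}\le E_n+\E\ell$, which is the first claim of the proposition.

Let $g$ and $g_+$ be the densities of $\mu_n$ and $\mu_{n+1}$ with respect to $\nu$. By~\eqref{eq:jar}, both $g(z)$ and $g_+(F(z))e^{-\ell}$ are probability densities for $(z,\omega)$, with respect to the product of $\nu$ and the law of $\omega$. Their relative entropy is $\Pi_n:=E_n-E_{n+1}+\E\ell$. Therefore
\begin{equation}\label{eq:budget}
\nu(q)\le\Pi_n\le E_n-E_{n+1}+C\sigma^2,\qquad q(z):=\E_\omega\Big(\sqrt{g(z)}-\sqrt{g_+(F(z))}\,e^{-\ell/2}\Big)^2 .
\end{equation}
Put $I_n=\Pi_n+\sigma^2(1+E_n)$. We show next that $\mu_n$ is nearly invariant under displacements that have the size and shape of the local error.

\begin{lemma}\label{lem:hel}
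For each $\omega$, let $T=T_\omega$ be near the identity, with $Tz=z+(s\nabla f(x),0)+O_h(h^2R)$ and $|s|\le h^2/2$. Then $\E_\omega\Hel^2(T_\#\mu_n,\mu_n)\lesssim I_n$.
\end{lemma}
\begin{proof}
Let $r=q+gb$. By~\eqref{eq:budget}, Lemma~\ref{lem:tails} and the entropy inequality, $\nu(r)\lesssim I_n$.

\emph{Comparing two points.} Suppose that $d+\|\nabla H(z)\|^2\le2R_0^2$ and $b(z)\le1/200$. Take one step from $z$ with fresh randomness. By Markov's inequality, with probability at least $0.97$ we have
\[
R\le2R_0,\qquad \ell^2\le100\,b(z),\qquad \Big(\sqrt{g(z)}-\sqrt{g_+(F(z))}\,e^{-\ell/2}\Big)^2\le100\,q(z).
\]
Thus the set $\{y:(\sqrt{g(z)}-\sqrt{g_+(y)})^2\le Cr(z)\}$ has $K(z,\cdot)$-measure at least $0.97$. If two such points $z,z'$ satisfy the conclusion of Lemma~\ref{lem:overlap}, then their sets intersect. Hence
\begin{equation}\label{eq:pair}
\big(\sqrt{g(z)}-\sqrt{g(z')}\big)^2\lesssim r(z)+r(z').
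\end{equation}

\emph{The good set.} Fix $\omega$. A change of variables gives
\[
\Hel^2(T_\#\mu_n,\mu_n)=\int\Big(\sqrt{g(z)}-\sqrt{g(Tz)}\,e^{-\ell_T(z)/2}\Big)^2\nu(dz).
\]
Let $\mathcal G$ be the set of $z$ with $R\le R_0$, $|\ell_T|\le1$ and $\max(b(z),b(Tz))\le1/200$. On $\mathcal G$, inequality~\eqref{eq:pair} applies with $z'=Tz$. So the integrand is at most a constant times
\[
r(z)+r(Tz)e^{-\ell_T(z)}+g(z)\ell_T(z)^2 .
\]
Each of the first two terms has integral at most $\nu(r)$. The third has integral $O(\sigma^2(1+E_n))$ over $\mathcal G$, by Lemma~\ref{lem:tails} and the entropy inequality.

\emph{The complement.} The integral over $\mathcal G^c$ is at most $\mu_n(\mathcal G^c)+\mu_n(T\mathcal G^c)$. Let $A=\{R\le R_0\}\setminus\mathcal G$. Lemma~\ref{lem:tails} gives $\nu(A)\le Ce^{-c/\sigma^2}$. For the condition on $b(Tz)$, we have used~\eqref{eq:cov} on $\{|\ell_T|\le1\}$. By Cauchy--Schwarz and Lemma~\ref{lem:tails},
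\[
\nu(TA)=\int_Ae^{-\ell_T}\,d\nu\lesssim\nu(A)^{1/2}.
\]
The entropy inequality then gives $\mu_n(A)+\mu_n(TA)\lesssim\sigma^2(1+E_n)$. Finally, $\{R>R_0\}$ and its image under $T$ both lie in $\{R>R_0/2\}$. By~\eqref{eq:tail}, they contribute at most $2h^4\le2\sigma^2$ on average over $\omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
It remains to prove that $W_2^2(\mu_{n+1},\mu_nP_h)\lesssim\sigma^2I_n$. Let $z\sim\mu_n$. We add the local error to $\Phi(z)$ gradually, first in the velocity and then in the position:
\[
Y_t=\Phi(z)+(0,\,t\xi^v)\quad(0\le t\le1),\qquad Y_t=\Phi(z)+((t-1)\xi^x,\,\xi^v)\quad(1\le t\le2).
\]
Then $Y_0\sim\mu_nP_h$ and $F(z)=Y_2+O(h^4R)$. Write $Y_t=\Phi(T_tz)$. By Lemma~\ref{lem:local}, the maps $T_t$ satisfy the assumptions of Lemma~\ref{lem:hel}.

The law of $Y_t$ solves the continuity equation with velocity $\E[\dot Y_t\mid Y_t]$, and $Y_t$ is a function of $(T_tz,B)$. By~\cite[Theorem 8.3.1]{AGS08} and Jensen's inequality,
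\begin{equation}\label{eq:bb}
W_2(\mu_{n+1},\mu_nP_h)\le\int_0^2\big\|\E[\dot Y_t\mid T_tz,B]\big\|_2\,dt+Ch^4R_0 .
\end{equation}

Fix $t$, put $y=T_tz$, and write $\dot Y_t=\chi_\tau(z,B)$. Here $\chi_\tau$ is $(0,\xi^v)$ for $t<1$ and $(\xi^x,0)$ for $t>1$. We claim that
\begin{equation}\label{eq:recenter}
\chi_\tau(z,B)=\chi_\tau(y,B)+O(h^4R).
\end{equation}
Indeed, $|\xi(y)-\xi(z)|_h\lesssim h^2|y-z|_h$. For $t<1$ we have $|y-z|_h\lesssim h^2R$, which gives~\eqref{eq:recenter}. For $t>1$ we only have $|y-z|_h\lesssim hR$. But then only the position component matters, and it gains a factor $h$ from the definition of $|\cdot|_h$. This is the reason for the order of the two stages.

Given $B$, let $p_\tau$ be the density of $(T_t)_\#\mu_n$, and let $\bar p=\E_\tau p_\tau$. Given $(y,B)$, the time $\tau$ has density $p_\tau(y)/\bar p(y)$ with respect to its uniform law. Since $\E_\tau\chi_\tau(y,B)=0$ for fixed $(y,B)$,
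\[
\big\|\E[\chi_\tau(y,B)\mid y,B]\big\|\lesssim h^2R(y,B)\,\vartheta(y),\qquad \vartheta:=\frac{\E_\tau|p_\tau-\bar p|}{\bar p}\le2 .
\]
If $\tau'$ is an independent copy of $\tau$, then $\vartheta^2\bar p\le4\E_{\tau,\tau'}(\sqrt{p_\tau}-\sqrt{p_{\tau'}})^2$ by Cauchy--Schwarz. Integrating this bound and using Lemma~\ref{lem:hel}, we get
\[
\E\vartheta^2\le16\,\E_\omega\Hel^2\big((T_t)_\#\mu_n,\mu_n\big)\lesssim I_n .
\]
Also, $R(y,B)\le2R(z,B)$. By~\eqref{eq:tail} and~\eqref{eq:recenter}, the square of the integrand in~\eqref{eq:bb} is at most $C(\sigma^2I_n+h^8R_0^2)$. This is $O(\sigma^2I_n)$, because $I_n\ge h^4$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
We use one result on the long-time behavior of the diffusion. It is a special case of the hypercontractivity theorem of Li and Lu~\cite{LL26}. \emph{For each $\Gamma>0$ there is a number $t_\Gamma$, depending only on $\Gamma$, with the following property. If $f$ is smooth and $m$-strongly convex, its derivatives of order at least two are bounded, and $\gamma=\Gamma\sqrt m$, then}
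\begin{equation}\label{eq:hyper}
\|P_t\phi\|_{L^8(\nu)}\le\|\phi\|_{L^2(\nu)}\qquad\text{for }t\ge t_\Gamma/\sqrt m .
\end{equation}
This extends to every $f$ in Assumption~\ref{ass}. Mollification preserves the Hessian bounds and approximates $f$ and $\nabla f$ uniformly. So~\eqref{eq:hyper} passes to the limit for bounded Lipschitz $\phi$, and then for all $\phi$ by density.

Let $n_0=\lceil1/h\rceil$ and $\Delta=n_0h\in[1,2]$. The next lemma converts distance into entropy. Part (a) is the standard Harnack inequality by coupling~\cite{GW12}, and its use for absorbing local errors follows~\cite{ACZ25}.

\begin{lemma}\label{lem:smooth}
\begin{enumerate}[label=(\alph*),leftmargin=22pt,noitemsep]
\item $\KL(P_\Delta(z,\cdot)\,|\,P_\Delta(z',\cdot))\lesssim\|z-z'\|^2/\gamma$ for all $z,z'$.
\item For every $n\ge0$ and every law $\alpha$, we have $E_{n+n_0}\le\Ent(\alpha)+CW_2^2(\mu_n,\alpha)/\gamma+C\gamma\rho$.
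\end{enumerate}
\end{lemma}
\begin{proof}
Put $\theta=\|z-z'\|$. Let $y(t)$ be the cubic polynomial with $(y,\dot y)(0)=z'-z$ and $(y,\dot y)(\Delta)=0$, and let $u=\ddot y+\gamma\dot y$. All of $y,\dot y,u$ are $O(\theta)$.

(a) Add $(y,\dot y)$ to the diffusion started at $z$. The result starts at $z'$ and has the same endpoint. It solves~\eqref{eq:uld} with the extra force $u+\nabla f(x+y)-\nabla f(x)=O(\theta)$. Girsanov's theorem gives the claim.

(b) Couple $z=z_n$ optimally with $z'\sim\alpha$. We construct a chain $z'_j$ that follows~\eqref{rulmc} with the same times $\tau$ and with shifted paths $B'$, so that
\[
z'_j=z_{n+j}+(y,\dot y)(jh)\qquad\text{for }0\le j\le n_0 .
\]
In step $j$, define $B'$ by~\eqref{eq:shift}, using the function $u(jh+\cdot)$ and $Y=h(U'_\tau-U_\tau)$. This is not circular, because the term $Y\psi_\tau$ does not affect the predictor at time $\tau$. That term exactly cancels the difference between the two force terms, and $Y=O(h\theta)$. By Lemma~\ref{lem:kick}, the chain rule and convexity, the joint law of $z'$ and all the $\omega'_j=(B',\tau)$ has relative entropy at most $\Ent(\alpha)+C\E\theta^2/\gamma$ with respect to the product of $\nu$ and the unshifted noise laws.

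Iterate~\eqref{eq:jar} over $n_0$ steps and apply the entropy inequality. Since $z'_{n_0}=z_{n+n_0}$, we obtain
\[
E_{n+n_0}\le\Ent(\alpha)+\frac{C\E\theta^2}\gamma+\sum_{j<n_0}\E\ell(z'_j,\omega'_j).
\]
We have $R(z'_j,B')\lesssim R+\theta$, where $R$ refers to the original chain. Replacing $B'$ by $B$ changes each $U_t$ by $O(h^2\theta)$, so it changes $\ell^0$ by $O(h^3\theta(R+\theta))$. After this replacement, $\ell^0$ has mean zero, because $\tau$ is independent of $(z'_j,B)$. By Lemma~\ref{lem:work} and $h^3\theta R\le h\theta^2+h^5R^2$,
\[
\E\ell(z'_j,\omega'_j)\lesssim h\,\E\theta^2+h^4R_0^2 .
\]
Summing over $j$ proves (b), since $h^3R_0^2\lesssim\gamma\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:smooth}(b) with $n=0$ and $\alpha=\nu$ gives $E_{n_0}\lesssim\kappa d/\gamma\le h^{-C}$. For $n\ge n_0$, define
\[
\alpha_n=\mu_{n-n_0}P_\Delta,\qquad A_n=\Ent(\alpha_n)\le E_{n-n_0},\qquad \delta_n=W_2(\mu_n,\alpha_n).
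\]
Let $J=\lceil t_\Gamma/\sqrt m\rceil\lesssim1/\gamma$.

\emph{Total error in a window.} Fix $n\ge n_0$, and consider the next $(J+2)n_0\lesssim1/(\gamma h)$ steps. By Proposition~\ref{prop:step}, the entropy stays below $E_n+C\rho$ in this window. The brackets in that proposition are nonnegative, and they add up to $O(E_n+\rho)$. For $t\le2$, the kernel $P_t$ expands $W_2$ by at most a constant. The triangle and Cauchy--Schwarz inequalities in each block of $n_0$ steps give
\begin{equation}\label{eq:window}
\frac1\gamma\sum_{j=1}^{J+1}\delta_{n+jn_0}^2\lesssim\frac1{\gamma h}\sum_{i=n}^{n+(J+1)n_0-1}W_2^2(\mu_{i+1},\mu_iP_h)\lesssim\rho E_n+\rho^2 .
\end{equation}

\emph{Contraction.} We construct a chain $Y_1,\dots,Y_{J+1}$ with $Y_j\sim\alpha_{n+jn_0}$. Given $Y_j$, draw $\tilde Y_j\sim\mu_{n+jn_0}$ from the optimal coupling, and then draw $Y_{j+1}$ from $P_\Delta(\tilde Y_j,\cdot)$. By the chain rule, convexity, Lemma~\ref{lem:smooth}(a) and~\eqref{eq:window},
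\[
\mathcal K:=\E\,\KL\big(\mathrm{Law}(Y_{J+1}\mid Y_1)\,\big|\,P_{J\Delta}(Y_1,\cdot)\big)\lesssim\rho E_n+\rho^2 .
\]
For bounded $\phi$, two applications of the entropy inequality and~\eqref{eq:hyper} give
\[
\tfrac12\E\phi(Y_{J+1})\le\mathcal K+\E\log\big(P_{J\Delta}e^{\phi/2}\big)(Y_1)\le\mathcal K+\tfrac18A_{n+n_0}+\tfrac12\log\nu(e^\phi).
\]
Optimizing over $\phi$, we get
\begin{equation}\label{eq:A}
A_{n+(J+1)n_0}\le\tfrac14A_{n+n_0}+C(\rho E_n+\rho^2).
\end{equation}
Apply Lemma~\ref{lem:smooth}(b) at time $n+(J+1)n_0$, with $\alpha=\alpha_{n+(J+1)n_0}$. Using~\eqref{eq:window}, \eqref{eq:A}, $A_{n+n_0}\le E_n$ and the smallness of $\rho$, we obtain
\[
E_{n+(J+2)n_0}\le\tfrac12E_n+C(\rho^2+\gamma\rho).
\]

\emph{Conclusion.} The entropy in the first window is at most $h^{-C}$, and $\rho\ge h^3/2$. After $O(\log(1/h))$ windows, we therefore have $E_n\lesssim\rho^2+\gamma\rho$ at every step. This is the bound on relative entropy.

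From then on $E_n\lesssim\rho$, so the error terms in~\eqref{eq:window} and~\eqref{eq:A} are $O(\rho^2)$. After $O(\log(1/h))$ further windows, $A_n\lesssim\rho^2$ and $\delta_n\lesssim\rho$. Talagrand's inequality $\frac m2W_2^2(\cdot,\pi)\le\KL(\cdot|\pi)$ gives
\[
\sqrt m\,W_2(\mu_n^x,\pi)\le\sqrt m\,\delta_n+\sqrt{2A_n}\lesssim\rho .
\]
The stationary bounds follow from Theorem~\ref{thm:erg} and the lower semicontinuity of $W_2$ and $\KL$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given all the random times, the last $d-1$ position--velocity pairs of $z_n$ are independent centered Gaussians. They have a common $2\times2$ covariance $\Sigma_n$. Let $s_n=(\Sigma_n)_{11}$ and $D_n=\Sigma_n-I_2$. Note that $N\ge1$.

\emph{Step 1: the common variance must be close to one.} Let $G$ be a standard Gaussian in $\R^{d-1}$. Since $\mathrm{Var}(\log\|G\|^2)\lesssim1/d$, we have $|\E\|G\|^{2\mathrm it}|\ge1/2$ for $0\le t\le c\sqrt d$. The last $d-1$ coordinates of $x_n$ have the law of $\sqrt{s_n}\,G$. Testing against $\|\cdot\|^{2\mathrm it}$ gives $|\E s_n^{\mathrm it}-1|\le4\epsilon$ for $n\ge N$. Average the real part over $t\in[0,c\sqrt d]$ to get
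\begin{equation}\label{eq:close}
\E\min\big(1,\,d(s_n-1)^2\big)\lesssim\epsilon\qquad\text{for }n\ge N .
\end{equation}

\emph{Step 2: the covariance recursion.} Put
\[
\Lambda_t=\exp\left(t\begin{pmatrix}0&1\\-1&-\gamma\end{pmatrix}\right),\qquad Q=\begin{pmatrix}1&0\\-\gamma&-1\end{pmatrix}.
\]
The singular values of $\Lambda_t$ lie in $[e^{-\gamma t},1]$. For one coordinate with potential $x^2/2$, a direct expansion gives $\xi=h(\tau-h/2)Qz$, up to an error of size $h^{5/2}(1+\|z\|)$ in $L^2$. Lemma~\ref{lem:local}(a) then yields
\begin{equation}\label{eq:rec}
D_{n+1}=\Lambda_hD_n\Lambda_h^\top+h(\tau_n-h/2)(Q\Sigma_n+\Sigma_nQ^\top)+\Xi_n .
\end{equation}
Here $\Xi_n=O(h^{5/2}(1+\|D_n\|))$. Since $\E_\tau\xi=0$, we also have $\E_{\tau_n}\Xi_n=O(h^4(1+\|D_n\|))$.

Unroll~\eqref{eq:rec}, and apply Burkholder's inequality to its centered part. Conditionally on the times before step $n$, the $L^4$ norm of $D_{n+j}-\Lambda_{jh}D_n\Lambda_{jh}^\top$ is at most $C(\sqrt{jh^4}+jh^4)\max_{i<j}(1+\|D_{n+i}\|_4)$. By induction, whenever $jh^4\le c$,
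\begin{equation}\label{eq:L4}
\big\|D_{n+j}-\Lambda_{jh}D_n\Lambda_{jh}^\top\big\|_4\lesssim\sqrt{jh^4}\,(1+\|D_n\|).
\end{equation}

\emph{Step 3: the whole covariance is close to the identity.} Let $r_t=\Lambda_t^\top(1,0)^\top$. The vectors $r_0,r_{1/2},r_1$ are pairwise linearly independent, uniformly in $\gamma\in[0,2]$. So any symmetric $D$ satisfies $\|D\|\lesssim\sum_t|r_t^\top Dr_t|$, where $t$ runs over the three multiples of $h$ closest to $0,\frac12,1$. Apply this to $D_N$, and use~\eqref{eq:close}, \eqref{eq:L4} and Markov's inequality. With probability at least $1/2$,
\[
\|D_N\|\lesssim\epsilon^{1/4}+h(1+\|D_N\|).
\]
Let $\theta>0$ be a small universal constant, to be fixed below. If $\epsilon_0$ and $h_0$ are small in terms of $\theta$, then $\mathbb P(\|D_N\|\le\theta)\ge1/2$.

\emph{Step 4: fluctuations accumulate.} Condition on a past with $\|D_N\|\le\theta$. Let $j=\lceil\min(2/(\gamma h),\,\theta/h^4)\rceil$, so that $jh\ge1$. By~\eqref{eq:rec} and~\eqref{eq:L4}, the variable $s_{N+j}$ is the sum of a constant, an error of $L^2$ norm $O((\sqrt\theta+\sqrt h)\sqrt{jh^4})$, and
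\[
Z=\sum_{i=0}^{j-1}h(\tau_{N+j-1-i}-h/2)\,w(ih),\qquad w(t)=r_t^\top(Q+Q^\top)r_t .
\]
The function $w$ is bounded and Lipschitz, and $w(0)=2$. If $\phi_t$ is the angle of $r_t$, then $w(t)=\|r_t\|^2(2\cos2\phi_t-\gamma\sin2\phi_t)$. Also, $\dot\phi_t=1+O(\gamma)$, and $\|r_t\|\ge c$ for $t\le jh$. Hence $\sum_{i<j}w(ih)^2\asymp j$. For bounded $jh$, this follows from $w(0)=2$. Otherwise $\gamma$ is small, and each full turn of $r_t$ contributes a multiple of $1/h$.

So $Z$ is a sum of independent symmetric variables, with $\E Z^2\asymp jh^4$ and $\E Z^4\lesssim(jh^4)^2$. By symmetry and the Paley--Zygmund inequality, $\mathbb P(|a+Z|\ge c\sqrt{jh^4})\ge c$ for every $a\in\R$. These constants do not depend on $\theta$. Fix $\theta$ so small that, by Chebyshev's inequality, the error term at most halves both constants. Then~\eqref{eq:close} gives
\[
\epsilon\gtrsim\min(1,djh^4)\gtrsim\min(1,dh^3/\gamma).
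\]
For small $\epsilon_0$, this forces $dh^3\lesssim\gamma\epsilon$.

\emph{Step 5: the slow coordinate.} Let $t=Nh$, and condition on the random times. Let $y$ be the largest $L^2$ norm of the first coordinate among the positions and predictors in the first $N$ steps. Unroll~\eqref{rulmc}. The noise contributes variance at most $2\gamma ta_t^2\le2ta_t$, and the forces contribute at most $2mta_ty$ in $L^2$. Thus
\[
y\le\sqrt{2ta_t}+2mta_t\,y .
\]
If $mta_t$ were below a small constant, then $my^2$ would be small. The first coordinate has variance $1/m$ under $\pi$, so we would have $\TV(\mu_N^x,\pi)\ge1/2$. Hence $ta_t\gtrsim\kappa$. Since $a_t\le\min(t,1/\gamma)$,
\[
Nh\gtrsim\max(\sqrt\kappa,\gamma\kappa)\ge\kappa^{2/3}\gamma^{1/3}.
\]
Together with $h\lesssim(\gamma\epsilon/d)^{1/3}$, this proves the theorem.
\end{proof}

\end{document}
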